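\documentclass[runningheads]{llncs}
\usepackage{xspace}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\COMP}{\textsc{Comp}\xspace}
\newcommand{\SOL}{\textsc{Sol}\xspace}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower Bounds for Online Balanced Clustering with Non-Uniform Migration Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Balanced Clustering with Non-Uniform Migration Costs}
\institute{}
\maketitle

\begin{abstract}
Online balanced graph repartitioning asks to keep $n=\ell\cdot k$ nodes in $\ell$
clusters of size $k$ while pairs of nodes communicate. A request between two
clusters costs one unit, and so does the migration of a node. For constant $k$,
Bienkowski, B\"ohm, Kouteck\'y, Rothvo\ss, Sgall and Vesel\'y showed that the
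component-based algorithm \COMP is $O(\ell)$-competitive. They noted that a
larger migration cost, common to all nodes, does no harm.

We determine how far this guarantee extends, for deterministic algorithms, when
the migration cost depends on the node. For constant $k\ge3$ and costs between
$1$ and $\rho\le 2^{\ell/4}$, the optimal worst-case ratio is
$\Theta(\rho\cdot\ell)$. It is attained by \COMP, which never looks at the costs.
For costs of unrestricted magnitude and $\ell\ge k\ge3$, the worst-case ratio is
governed by the number of distinct costs. It is $2^{\Theta(n)}$ for two costs.
Up to factors of $2^{O(n)}$, it is $\ell^{(k-3)\ell}$ for three costs and
$\ell^{(k-2)\ell}$ for four or more.

Our lower bounds use cheap nodes to build requests that exclude only a tiny
fraction of the arrangements of the expensive ones. The matching algorithms rely
on the fact that the cheapest nodes cannot tell many arrangements apart.
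\end{abstract}


\section{Introduction}

This paper concerns the \emph{online balanced graph repartitioning problem} of
Avin et al.~\cite{AvLoPS16,AvBLPS20}. There are $n=\ell\cdot k$ nodes, which must
at all times be divided into $\ell$ clusters of exactly $k$ nodes. Pairs of nodes
are requested one by one, and a request costs one unit if its nodes lie in
different clusters. Between requests, an algorithm may pay to migrate nodes. It
has to decide without knowing the future, and it is judged by its competitive
ratio, which compares its cost with that of an optimal offline solution \OPT.

The problem models the placement of virtual machines (nodes) on the servers
(clusters) of a datacenter. Servers are numerous and each hosts few machines, so
the dependence of the ratio on $\ell$ matters most. The standard model charges the
same amount for each migration. However, machines that occupy equal slots on a
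server may hold very different amounts of data. We therefore let each node $v$
have its own migration cost $w(v)\ge1$, known in advance, and leave the rest of
the model unchanged.

\subsection{Component-Based Approach}
\label{sec:comp}

The algorithm \COMP~\cite{AvLoPS16} records which pairs have communicated and
keeps each connected component of the resulting graph inside one cluster. Once
this becomes impossible, it erases the graph and starts over. For unit costs, it
is $O(\ell^2\cdot k^2)$-competitive. Bienkowski et al.~\cite{BBKRSV21} proved
that if every remapping touches as few clusters as possible, then the ratio is
also at most $\ell\cdot2^{O(k)}$; by \COMP we mean this variant. Pacut et
al.~\cite{PaPaSc21} gave a deterministic lower bound of $\Omega(k\cdot\ell)$ for
$k\ge3$, so the ratio is $\Theta(\ell)$ for each constant $k\ge3$.

A footnote in~\cite{BBKRSV21} explains that a common migration cost $\alpha\ge1$
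can be handled by a rent-or-buy rule. If instead the costs vary between $1$ and
$\rho$, one can run \COMP as if they were all $1$. Its cost grows by a factor of
at most $\rho$ and the cost of \OPT does not drop, so \COMP is
$(\rho\cdot\ell\cdot2^{O(k)})$-competitive. One would expect an algorithm that
takes the costs into account to avoid the factor $\rho$. In paging, which
underlies the first lower bounds for the problem~\cite{AvBLPS20}, individual page
costs do not change the deterministic ratio at all~\cite{ChKaPV91}.

\subsection{Related Work}

Other work on repartitioning has treated enlarged
clusters~\cite{AvBLPS20,RajWas22}, inputs consistent with a fixed
partition~\cite{HeNeRS21,RaScZa24}, ring demands~\cite{BaBiET26}, and randomized
algorithms for two clusters~\cite{BieSch24}. It assumes equal migration costs.
Node weights have been considered in online recoloring, where requested pairs have
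to be separated~\cite{AzMaPT22,RajWas24}.

For node-dependent costs, we know of no lower bound beyond the inherited
$\Omega(k\cdot\ell)$. Upper bounds independent of the costs follow by viewing the
problem as a metrical task system whose states are the
$N=\ell^{(k-1)\ell}\cdot2^{\pm O(n)}$ balanced partitions. This gives ratio $O(N)$
deterministically~\cite{BoLiSa92} and $O(\log^2N)$ with
randomization~\cite{BuCoLL19}.

Weights are known to make the $k$-server problem much
harder~\cite{FiaRic94,BaElKo17}, and we borrow several ideas from that area.
Widely separated weights and algorithms built from nested phases were used by Fiat
and Ricklin~\cite{FiaRic94}. Requests that exclude one state out of exponentially
many appear in the lower bound of Koutsoupias and Taylor~\cite{KouTay04} for the
generalized $k$-server problem. Averaging over offline solutions is a standard
device~\cite{MaMcSl90}. Finally, making the algorithm search for a cluster that
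can still take a component is also the theme of the lower bound
in~\cite{PaPaSc21}.

\subsection{Our Contribution}

We first show that the factor $\rho$ cannot be avoided. For $k\ge3$ and just two
costs, $1$ and $\rho$, every deterministic algorithm has ratio
$\Omega(\ell\cdot\min\{\rho,2^{\ell/4}\})$ (Theorem~\ref{thm:rho}). Thus, for
constant $k\ge3$, the guarantee of~\cite{BBKRSV21} multiplied by $\rho$ is
asymptotically optimal up to exponentially large $\rho$.

We then drop the bound on the costs. Let $\gamma_c$ be the optimal deterministic
ratio for the worst assignment of at most $c$ distinct costs. For
$\ell\ge k\ge3$, we obtain the last three rows of the following table
(Theorem~\ref{thm:main}).

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c@{\qquad}l}
\hline
distinct costs $c$ & ratio $\gamma_c$\\
\hline
$1$ & $\Theta(\ell)$ for constant $k$~\cite{BBKRSV21,PaPaSc21}\\
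$2$ & $2^{\Theta(n)}$\\
$3$ & $\ell^{(k-3)\ell}\cdot2^{\pm O(n)}$\\
$4$ or more & $\ell^{(k-2)\ell}\cdot2^{\pm O(n)}$\\
\hline
\end{tabular}
\end{center}

For example, with clusters of three nodes, the ratio is linear in $\ell$ for one
cost, exponential for two or three, and $\ell^{(1\pm o(1))\ell}$ from four on. The
upper bound in the last row holds even if all costs differ. For constant $k$, it
improves the generic bound $O(N)$ by a factor of $\ell^{(1-o(1))\ell}$.

The lower bounds in the last three rows concern deterministic algorithms and use
costs that are at least exponentially far apart. By the upper bounds recalled
above, both restrictions are necessary.

Our constructions start from a simple observation: asking two cheap nodes to stay
together means asking that \emph{some} cluster has room for them. Thus, cheap nodes
can express a disjunction over all clusters. Further classes of nodes act as
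quantifiers, and with four classes we can exclude a single partition of the most
expensive nodes.


\section{Preliminaries}
\label{sec:prelim}

We assume $k\ge3$ and $\ell\ge2$, and write $[m]=\{1,\dots,m\}$. A \emph{mapping}
assigns exactly $k$ nodes to each of the $\ell$ clusters. A request $(u,v)$ costs
$1$ if the current mapping separates $u$ and $v$. The algorithm may then switch to
another mapping, paying $w(x)\ge1$ for each node $x$ that changes its cluster.

An algorithm \ALG is $\gamma$-competitive if
$\ALG(\sigma)\le\gamma\cdot\OPT(\sigma)+\beta$ for all request sequences $\sigma$,
where $\beta$ may depend on $\ell$, $k$ and $w$. Because of $\beta$, the initial
mapping is irrelevant, and we also allow a remapping before the first request.
Formally, $\gamma_c$ is the supremum, over functions $w$ with at most $c$ values,
of the infimum of the ratios of deterministic online algorithms that know $w$.

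We group the nodes into \emph{classes} $V_1,\dots,V_c$ with costs
$w_1\ge\dots\ge w_c$, and set $w_{c+1}=1$. Nodes of $V_c$ are called \emph{light}.

\begin{definition}[Placements and patterns]
An \emph{$i$-placement} is the restriction $M|_i$ of some mapping $M$ to
$V_1\cup\dots\cup V_i$. A \emph{pattern} is a family of disjoint sets of nodes. A
mapping \emph{respects} a pattern if each of these sets lies within one cluster. A
placement \emph{admits} a pattern if some mapping extending it respects the
pattern.
\end{definition}

All our lower bounds follow one scheme. For each mapping $M$, we fix a pattern
that $M$ does not respect. Whenever \ALG is in $M$, we request two nodes that
belong to one set of this pattern and are separated by $M$. Then \ALG pays for
every request, so its cost grows without bound. Next, we describe a random offline
solution whose expected cost on every prefix $\sigma$ is at most
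$\delta\cdot\ALG(\sigma)$ plus a constant. It follows that the ratio of \ALG is at
least $1/\delta$.


\section{Optimality of COMP}

Fix $\ell\ge12$ and $\rho\ge1$, and let $h=\lfloor\ell/4\rfloor$ and
$q=\lfloor\ell/12\rfloor$. Class $V_1$ has cost $\rho$. It consists of $\ell$
disjoint \emph{bases} $A_1,\dots,A_\ell$, of $k-2$ nodes each, and of $\ell-h$
further nodes called \emph{tokens}. The other $\ell+h$ nodes have cost $1$. They
include distinct nodes $b_1,\dots,b_\ell,p,p'$.

For $S\subseteq[\ell]$, let $G_S$ be the pattern formed by the sets
$A_j\cup\{b_j\}$ for $j\in S$, the sets $A_j$ for $j\notin S$, and the set
$\{p,p'\}$. A $1$-placement is \emph{regular} if each cluster contains one whole
base and at most one token. In that case, $j$ is a \emph{hole} if the cluster of
$A_j$ has no token. There are exactly $h$ holes.

\begin{lemma}
\label{lem:holes}
For each $1$-placement $X$, there is a set $S(X)$ such that $X$ does not admit
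$G_{S(X)}$. We may take $S(X)$ to be the set of holes if $X$ is regular, and to
have at most two elements otherwise.
\end{lemma}

\begin{proof}
Let $X$ be regular and $S$ be its set of holes. In an extension respecting $G_S$,
each cluster would contain a base $A_j$ and either a token or $b_j$. No cluster
would have room for both $p$ and $p'$.

Let $X$ be irregular. If it splits a base, take $S(X)=\emptyset$. Otherwise, if
$A_i$ and $A_j$ share a cluster, take $S(X)=\{i,j\}$; this works as $2(k-1)>k$. In
the remaining case, some cluster consists of a base $A_j$ and two tokens, and we
take $S(X)=\{j\}$.
\qed
\end{proof}

We apply the scheme of Section~\ref{sec:prelim}, using the pattern $G_{S(M|_1)}$
against mapping $M$. We cut the input into \emph{phases}: a phase ends with the
remapping that brings the number of migrations of nodes of $V_1$ made by \ALG in
this phase to at least $q$.

\begin{lemma}
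\label{lem:union}
The union of the sets $S(X)$ used in a phase has size at most $\ell/2$.
\end{lemma}

\begin{proof}
Fewer than $q$ migrations of nodes of $V_1$ occur between the requests of a phase.
Hence at most $q$ placements $X$ are used, and the irregular ones contribute at
most $2q$ indices. The first regular one, $X_0$, contributes $h$. Suppose that $j$
is a hole of a later regular placement but not of $X_0$. Then a node of $A_j$, or
the token that accompanies $A_j$ in $X_0$, has moved. These sets of nodes are
disjoint for different $j$, so there are at most $q$ such indices. The total is at
most $h+3q\le\ell/2$.
\qed
\end{proof}

\begin{theorem}
\label{thm:rho}
Let $k\ge3$, $\ell\ge12$ and $\rho\ge1$. For a suitable assignment of the costs
$1$ and $\rho$, every deterministic algorithm has ratio at least
\[
 \tfrac1{10}\cdot\lfloor\ell/12\rfloor\cdot\min\{\rho,\,2^{\lfloor\ell/4\rfloor}\}.
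\]
Hence, for constant $k\ge3$ and $\rho\le2^{\ell/4}$, the optimal deterministic
ratio for worst-case costs in $[1,\rho]$ is $\Theta(\rho\cdot\ell)$, and \COMP
attains it.
\end{theorem}

\begin{proof}
The offline solution draws a uniformly random $h$-element set $H\subseteq[\ell]$.
In its \emph{home} mapping, cluster $j$ contains $A_j$, $b_j$ and one more node.
This node is a token if $j\notin H$, and one of the $h$ remaining light nodes if
$j\in H$.

Consider a phase, and let $S$ be the union from Lemma~\ref{lem:union}. Before the
phase, the solution picks $j\notin S$, with $j\in H$ if possible. By at most two
swaps, it turns cluster $j$ into $A_j\cup\{p,p'\}$. The new mapping respects
$G_S$, so all requests of the phase are free. Afterwards, the swaps are undone.

This costs at most $8$ if $j\in H$, and at most $8+2\rho$ otherwise. The input
does not depend on $H$, so the second case has probability
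$\Pr[H\subseteq S]\le2^{-h}$. As \ALG pays at least $q\cdot\rho$ in each completed
phase, its ratio is at least
\[
 \frac{q\cdot\rho}{8+2\rho\cdot2^{-h}}\ \ge\ \frac q{10}\cdot\min\{\rho,2^h\}.
\]
The matching bound for \COMP was derived in Section~\ref{sec:comp}.
\qed
\end{proof}


\section{Lower Bounds for Unrestricted Costs}

\subsection{Evading an Online Algorithm}

In the proof above, the offline solution almost always answers expensive
migrations with cheap ones. We now extend this idea to $c\ge2$ classes. Suppose
that each $(c-1)$-placement $Z$ is assigned a pattern $G(Z)$ that it does not
admit. We call $G(Z)$ the \emph{challenge} for $Z$.

\begin{definition}[Evasion]
A $1$-placement $X^*$ \emph{evades} a $1$-placement $X$ if one can assign to each
mapping $M$ extending $X$ a mapping $M^*$ extending $X^*$ so that
\begin{itemize}
\item $M^*$ respects $G(M|_{c-1})$, and
\item for $2\le i\le c$, the placement $M^*|_i$ depends only on $M|_{i-1}$.
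\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:evade}
Let $\calX$ be a nonempty set of $1$-placements and $0<\eps<1$. Assume that each
$1$-placement is evaded by all but at most an $\eps$ fraction of $\calX$. Then
$\gamma_c\ge1/(3n\eps)$.
\end{lemma}

\begin{proof}
Set $w_i=\eps^{i-c}$ and use the pattern $G(M|_{c-1})$ against mapping $M$. The
offline solution draws $X^*\in\calX$ uniformly at random. While \ALG is in $M$, it
places $V_1$ according to $X^*$ if $X^*$ evades $M|_1$. Otherwise, it uses the
first member of $\calX$, in a fixed order, that evades $M|_1$. In both cases, it
stays in the corresponding mapping $M^*$, so it pays for no request.

Consider a remapping by \ALG, and let $i$ be the least index of a class in which a
node moves. Then \ALG pays at least $w_i$. The offline solution pays at most
$n\eps\cdot w_i$ for moving nodes of $V_{i+1},\dots,V_c$. If $i\ge2$, it moves
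nothing else, because $M|_{i-1}$ has not changed. If $i=1$, it moves nodes of
$V_1$ only if $X^*$ fails to evade the old or the new $1$-placement of \ALG. This
has probability at most $2\eps$ and costs at most $n\cdot w_1$. In either case,
the expected offline cost is at most $3n\eps\cdot w_i$.
\qed
\end{proof}

In describing a pattern, to \emph{attach} light nodes to a node or a set $Q$ means
to include the set formed by $Q$ and these light nodes. A \emph{free pair} is a
set of two light nodes. Different sets of a pattern use different light nodes.
When we extend a placement, the light nodes outside the pattern fill whatever room
is left.

\begin{lemma}
\label{lem:lb2}
For $k\ge5$, it holds that $\gamma_2\ge2^{s(h-1)}/(3n)$, where
$s=\lfloor\ell/2\rfloor$ and $h=\lfloor(k+1)/3\rfloor$.
\end{lemma}

\begin{proof}
Let $r=k-2h+1$, so that $r\ge h\ge2$. Let $|V_1|=h\ell$, and let $\calX$ consist
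of all $1$-placements with exactly $h$ nodes in each cluster. As $c=2$, a
placement evades $X$ if and only if it admits the challenge for $X$.

For $X\notin\calX$, the challenge divides the light nodes into $\ell$ sets of size
$k-h>k/2$. It is admitted exactly by the members of $\calX$.

For $X\in\calX$, let $Q$ be the set of the $hs$ nodes that $X$ puts in the first
$s$ clusters. The challenge attaches a light node to each node of $Q$, and it
contains $\ell-s+1$ further sets of $r$ light nodes each. It uses at most
$(h-1)\ell+r\ell=(k-h)\ell$ light nodes, so it is well defined.

Take any placement in $\calX$ and add the attached nodes. A cluster with $h$ nodes
of $Q$ has $r-1$ places left. Any other cluster has between $r$ and $k-h\le2r-1$
places left, so it has room for exactly one of the further sets. Therefore, the
placement fails to admit the challenge if and only if it puts $Q$ in exactly $s$
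clusters. This is the case for $X$. The fraction of such placements in $\calX$ is
\[
 \binom{\ell}{s}\Big/\binom{h\ell}{hs}\ \le\ \binom{\ell}{s}^{1-h}\ \le\ 2^{-s(h-1)},
\]
and Lemma~\ref{lem:evade} applies.
\qed
\end{proof}

\subsection{Using a Selector}

To exclude a single partition, we let the offline solution point to a place where
its partition differs from that of \ALG. Let $d=\lceil2\log_2n\rceil$. A
\emph{selector} consists of bases $A_1,\dots,A_{2d}\subseteq V_1$, of $k-2$ nodes
each, and $d$ tokens, which form the class $V_2$. It is \emph{set to} a
$d$-element set $H\subseteq[2d]$ if the bases lie in different clusters and each
$A_j$ with $j\notin H$ is accompanied by one token. There are
$\binom{2d}{d}\ge n^2$ settings.

Suppose that a pattern attaches a light node to each $A_j$ with $j\in H$. A
selector set to $H$ then has no room for a free pair. A selector set to any
$H^*\ne H$ has such room next to $A_j$, for any $j\in H^*\setminus H$.

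\begin{lemma}
\label{lem:lb3}
If $k\ge4$ and $m=\ell-2d\ge2$, then $\gamma_3\ge(m!)^{k-3}/(3n)$.
\end{lemma}

\begin{proof}
Besides the bases of a selector, $V_1$ contains $(k-2)m$ \emph{data nodes},
arranged in $k-2$ \emph{rows} of $m$ nodes. There remain $2m+3d$ light nodes,
which suffice for all patterns below. Fix a surjection $\phi$ from the settings of
the selector onto the data nodes outside the first row.

\paragraph{Challenges.}
Pattern $E_i$ attaches one light node to each base and two light nodes to each
node of row $i$. Call a $2$-placement $Z$ \emph{regular} if it admits every $E_i$.
The challenge for an irregular $Z$ is some $E_i$ that it does not admit.

Let $Z$ be regular. As $2(k-1)>k$, the bases lie in $2d$ different clusters. Each
of these contains at most one token and no data node. A cluster with a data node
has at most $k-2$ nodes of $V_1\cup V_2$. By counting, each of the other $m$
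clusters has exactly $k-2$ data nodes and no token. It has room for only two light
nodes, so it contains one node from each row. In particular, the selector is set
to some $H$.

The \emph{leader} of a data node is the first-row node of its cluster. Let
$x=\phi(H)$ and let $a$ be its leader in $Z$. The challenge for $Z$ contains a
free pair, and it attaches one light node to each $A_j$ with $j\in H$, to $x$, and
to each first-row node except $a$. After the attached nodes are added to $Z$,
every cluster has $k-1$ nodes. Thus $Z$ does not admit its challenge.

\paragraph{Evasion.}
Fix a separate cluster for each base and for each first-row node. Let $\calX$
consist of the $(m!)^{k-3}$ ways to match each other row with the first one. Given
a $1$-placement $X$ and $X^*\in\calX$, we choose a setting $H^*$ as follows. If
$X$ has no regular extension, $H^*$ is arbitrary. Otherwise, for all but one
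$X^*$, some data node $x^*$ has different leaders in $X$ and $X^*$, and we choose
$H^*$ with $\phi(H^*)=x^*$.

Extend $X^*$ by setting the selector to $H^*$. It suffices to check that this
$2$-placement admits the challenge for every $Z$ extending $X$. It clearly admits
each $E_i$. For a regular $Z$, all attached nodes fit, because a base receives at
most one and a cluster of data nodes at most two. If $H\ne H^*$, the free pair
fits in the selector. If $H=H^*$, then $x=x^*$, so $X^*$ separates $x$ from $a$.
The cluster of $a$ then receives no attached node and takes the free pair.
Lemma~\ref{lem:evade} with $\eps=1/|\calX|$ completes the proof.
\qed
\end{proof}

Above, each cluster of data nodes keeps two places open for the free pair. With a
fourth class, a single node can do the job of the pair, and one place is enough.

\begin{lemma}
\label{lem:lb4}
If $m=\ell-2d-1\ge2$, then $\gamma_4\ge(m!)^{k-2}/(3n)$.
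\end{lemma}

\begin{proof}
Besides the bases of a selector, $V_1$ contains one more base $A_0$ of $k-2$ nodes
and $(k-1)m$ data nodes. Class $V_3$ is a single node $z$. There remain $m+3d+1$
light nodes, which suffice for all patterns below. Fix a surjection $\phi$ from
the settings onto the pairs of data nodes.

\paragraph{Challenges.}
For a data node $x$, pattern $E_x$ attaches one light node to each of
$A_0\cup\{z\}$, $A_1,\dots,A_{2d}$ and $x$. Call a $2$-placement $Z$
\emph{regular} if it admits every $E_x$. If $Z$ is irregular, the challenge for
its extensions is some $E_x$ that $Z$ does not admit.

Let $Z$ be regular. The bases lie in $2d+1$ different clusters, none of which
contains a data node or two tokens, and no token is with $A_0$. A cluster with a
data node has at most $k-1$ nodes of $V_1\cup V_2$. Hence each of the other $m$
clusters has exactly $k-1$ data nodes and no token. The selector is thus set to
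some $H$.

Fix a set $T=T(Z)$ with exactly one data node from each of these $m$ clusters. If
$Z$ separates the pair $\phi(H)$, we include both of its nodes in $T$. The
challenge for an extension of $Z$ depends on the position of $z$.
\begin{enumerate}
\item If $z$ is with data nodes, attach a light node to the node of $T$ in its
cluster.
\item If $z$ is with $A_j$ for $j\in[2d]\setminus H$, attach a light node to
$A_j$.
\item If $z$ is with $A_j$ for $j\in H$, attach a light node to $A_0$ and add $d$
free pairs.
\item If $z$ is with $A_0$, attach a light node to each $A_j$ with $j\in H$ and
add one free pair.
\end{enumerate}
In the first two cases, the cluster of $z$ is already full. In the third case,
there is room for only $d-1$ free pairs, and in the fourth case for none. So no
placement admits its challenge.

\paragraph{Evasion.}
For each partition of the data nodes into $m$ sets of size $k-1$, let $\calX$
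contain one placement that puts these sets and the bases in separate clusters.
Arranging the data nodes in $k-1$ rows shows that $|\calX|\ge(m!)^{k-2}$.

Fix a $1$-placement $X$ and $X^*\in\calX$. If $X$ has no regular extension, let
$H^*$ be arbitrary. Otherwise, for all but one $X^*$, some pair of data nodes is
together in $X^*$ and separated in $X$. We choose $H^*$ so that $\phi(H^*)$ is
such a pair. Extend $X^*$ by setting the selector to $H^*$.

Next, given a $2$-placement $Z$ extending $X$, we position $z$. If $Z$ is
irregular or $H\ne H^*$, we put $z$ with $A_0$. If $H=H^*$, two of the $m$ nodes
of $T$ share a cluster of $X^*$. Hence some cluster of data nodes in $X^*$ avoids
$T$, and we put $z$ there.

The resulting $3$-placement admits the challenge for every extension of $Z$.
Indeed, the patterns $E_x$ are used only for irregular $Z$, and then our $z$ is
with $A_0$. In Case~1, our $z$ is not with a node of $T$. In Cases~2 and~3, each
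base has a vacant place next to it, and the $d$ bases indexed by $H^*$ have two.
In Case~4, the attached nodes fit for the same reason, and the free pair goes to
the selector if $H\ne H^*$ and to the cluster of $A_0$ if $H=H^*$.

For fixed $X^*$, our tokens depend only on $X$, our $z$ only on $Z$, and our light
nodes only on the $3$-placement being challenged. Thus $X^*$ evades $X$, and
Lemma~\ref{lem:evade} applies with $\eps=1/|\calX|$.
\qed
\end{proof}


\section{Matching Upper Bounds}

We construct algorithms class by class, starting from the light nodes. For a
placement $X$, let $\OPT_X(\sigma)$ be the least cost of serving $\sigma$ using
only mappings that extend $X$, with the first mapping chosen for free. This value
is unchanged if clusters are renamed, and it grows by at most $1$ per request.
Moreover,
\begin{equation}
\label{eq:super}
 \OPT_X(\sigma\sigma')\ \ge\ \OPT_X(\sigma)+\OPT_X(\sigma').
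\end{equation}

\begin{definition}[Good placement]
An $i$-placement $X$ is \emph{$R$-good} if, from any mapping extending $X$, some
deterministic online algorithm that uses only extensions of $X$ pays at most
$R\cdot(\OPT_X(\sigma)+w_{i+1})$ on every input $\sigma$.
\end{definition}

Each $c$-placement is $1$-good. If the empty $0$-placement is $R$-good, then there
is an $R$-competitive algorithm. By~\eqref{eq:super}, an $(i-1)$-placement $X$ is
$R$-good if an algorithm for it works in phases so that each phase costs at most
$R\cdot w_i$, while $\OPT_X\ge w_i$ on each completed phase.

\subsection{Using Certificates}

When a placement turns out to be costly, we want to discard many others with it.

\begin{definition}[Certificates]
A family $\calK$ of sets of $i$-placements is \emph{certifying} if the following
holds. For each $i$-placement $Y$ and input $\sigma$ with
$\OPT_Y(\sigma)\ge n^2\cdot w_{i+1}$, there is a set $K\in\calK$ such that
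$Y\in K$ and $\OPT_{Y'}(\sigma)\ge w_{i+1}$ for all $Y'\in K$. We call $K$ a
\emph{certificate} for $Y$ and $\sigma$.
\end{definition}

\begin{lemma}
\label{lem:lift}
Assume that all $i$-placements are $R$-good, where $R\ge1$, and have a certifying
family $\calK$. Then all $(i-1)$-placements are
$(7n^2\cdot|\calK|\cdot R)$-good.
\end{lemma}

\begin{proof}
Fix an $(i-1)$-placement $X$ and let $q=\lceil w_i/w_{i+1}\rceil\le2w_i/w_{i+1}$.
Each $K\in\calK$ has a counter, which is zero at the start of a phase. An
$i$-placement extending $X$ is \emph{alive} if all sets containing it have
counters below $q$.

A phase consists of rounds. In a round, we run the algorithm for the current alive
placement $Y$ afresh, until $\OPT_Y$ of the round reaches $n^2w_{i+1}$. This costs
at most $R\cdot(n^2w_{i+1}+1+w_{i+1})\le3n^2R\cdot w_{i+1}$. We then increment the
counter of a certificate for $Y$ and this round. If the counter reaches $q$, we
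move to an alive placement at cost at most $n\cdot w_i$, or end the phase if there
is none.

A phase has at most $q\cdot|\calK|$ rounds and at most $|\calK|$ such moves, so it
costs at most $7n^2|\calK|R\cdot w_i$. Consider any solution extending $X$ on a
completed phase. If it moves a node of $V_i$, it pays at least $w_i$. Otherwise,
its $i$-placement belongs to a set whose counter reached $q$, and it pays at least
$w_{i+1}$ in each of $q$ rounds.
\qed
\end{proof}

Let $K_{uv}$ be the set of placements, of the level under consideration, that put
$u$ and $v$ in different clusters. These sets form a certifying family for
$c$-placements, since a fixed mapping with positive cost separates some requested
pair. Hence all $(c-1)$-placements are $7n^4$-good. For the next level, we use the
fact that light nodes only notice how much room each cluster has.

\begin{lemma}
\label{lem:ub2}
For $c\ge2$, all $(c-2)$-placements are $2^{O(n)}$-good.
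\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lift}, it suffices to give a certifying family of size
$2^{O(n)}$ for $(c-1)$-placements. Call the nodes outside $V_c$ \emph{pinned}.
Suppose that $\OPT_Y(\sigma)\ge n^2w_c$. Consider the graph of pairs requested at
least $w_c$ times in $\sigma$, and let $G$ be the pattern formed by its
components. A mapping respecting $G$ pays less than $n^2w_c$, so $Y$ does not
admit $G$. Conversely, if $Y'$ does not admit $G$, then
$\OPT_{Y'}(\sigma)\ge w_c$, as a solution must move a node or keep an edge of the
graph cut throughout.

If $Y$ separates two pinned nodes $u,v$ of one component, then $K_{uv}$ is a
certificate. Otherwise, in each component with a pinned node, choose one such node
$v$, and let $s(v)$ be one plus the number of light nodes in the component. Set
$s(v)=1$ for the other pinned nodes. The \emph{load} of a cluster is the sum of
$s(v)$ over its pinned nodes. Let $K$ be the set of placements in which each
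cluster has the same load as in $Y$.

No $Y'\in K$ admits $G$. Indeed, given an extension of $Y'$ respecting $G$, leave
the components without pinned nodes where they are, and move all other components
to their clusters in $Y$. As the loads agree, this is a mapping that extends $Y$
and respects $G$, a contradiction. So $K$ is a certificate.

The set $K$ is determined by $s$ and the loads. The positive values of $s$ sum to
at most $n$, which leaves at most $2^n$ choices. For the loads, there are at most
$\binom{n+\ell}{\ell}\le4^n$ choices. The family has at most $n^2+8^n$ sets.
\qed
\end{proof}

The nonempty sets of nodes that a $1$-placement puts in a common cluster are its
\emph{blocks}. A block is \emph{small} if it has at most $k-2$ nodes, and
\emph{large} otherwise. The proof of Lemma~\ref{lem:lb3} shows that two cheaper
classes can single out one arrangement of small blocks. We now show that they
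cannot do so for large blocks.

\begin{lemma}
\label{lem:ub3}
For $c=3$, the $1$-placements have a certifying family of size at most
$\ell^{(k-3)\ell}\cdot2^{O(n)}$.
\end{lemma}

\begin{proof}
Suppose that $\OPT_Y(\sigma)\ge n^2w_2$. For each $B\subseteq V_1$, our family
includes the set of placements having $B$ as a block. Assume that none of these
sets is a certificate for $Y$ and $\sigma$.

Then, for each large block $B$ of $Y$, some solution of cost less than $w_2$ has
$B$ as a block throughout. Let $C_B(t)$ be the contents of the cluster of $B$ in
this solution at the $t$-th request. If $|B|=k-1$, write
$C_B(t)=B\cup\{g_B(t)\}$. The node $g_B(t)$ lies outside $V_1$ and changes fewer
than $w_2/w_3$ times. If it is ever in $V_2$, it never changes. Call the $t$-th
request \emph{bad} if, for some large block $B$ of $Y$, exactly one of its nodes
is in $C_B(t)$. There are at most $\ell\cdot w_2$ bad requests.

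Let $F$ and $U$ be the unions of the blocks of $Y$ of size $k$ and $k-1$,
respectively. Let $S$ consist of the nodes of $U$ that have at least $2w_2$
requests to nodes outside $V_1$. Let $K$ be the set of placements that have the
same small blocks as $Y$, the same unions $F$ and $U$, and the same number of
blocks of size $k-1$ disjoint from~$S$.

We first count such sets $K$. There are $2^{O(n)}$ choices of $F$, $U$, $S$ and
the number. To describe the small blocks, choose one representative of each, in at
most $2^n$ ways. Then assign each of their at most $(k-3)\ell$ other nodes to one
of at most $\ell$ representatives. This gives the claimed size.

It remains to prove that $K$ is a certificate. Suppose that a solution \SOL
extending some $Y'\in K$ costs less than $w_2$. It moves no node of $V_2$. Rename
its clusters so that each small block lies in the same cluster in $Y'$ and $Y$,
and each cluster has equally many nodes of $V_1$ in both. A \emph{guest} at time
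$t$ is a node outside $V_1$ that \SOL keeps with a block of size $k-1$.

We build a solution extending $Y$. Nodes outside $V_1$ that are not guests are
placed as in \SOL. The guests are matched with the blocks of $Y$ of size $k-1$ as
follows.
\begin{enumerate}
\item Let $z\in V_2$ be a guest whose block in $Y'$ meets $S$, and pick a node $u$
in the intersection. As \SOL pays for fewer than $w_2$ requests, the pair $(u,z)$
is requested more than $w_2$ times. For the block $B$ of $Y$ containing $u$, we
thus have $g_B(t)=z$ at some time, and hence at all times. Match $z$ with $B$
permanently.
\item Match the other guests from $V_2$ permanently with distinct blocks disjoint
from $S$. There are enough of these by the definition of $K$.
\item At time $t$, if a light guest $z$ equals $g_B(t)$ for some block $B$ that
meets $S$, match $z$ with one such block.
\item Match the remaining guests with the remaining blocks.
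\end{enumerate}
No block is used twice, because a block $B$ used in Rule~1 or~3 meets $S$ and
receives $g_B(t)$. Breaking ties by a fixed order, we remap only when \SOL or some
$g_B$ changes. This happens at most $(\ell+1)\cdot w_2/w_3$ times and involves
only light nodes, so it costs at most $n(\ell+1)\cdot w_2$ in total.

Suppose that we pay for the $t$-th request and \SOL does not. Clusters without a
large block are identical in both solutions, so \SOL serves the request in a
cluster with a large block. If both nodes are in $V_1$, they lie in different
large blocks of $Y$, and the request is bad. Otherwise, it joins a node $u\in U$
with the guest $z$ of its block in $Y'$. There are at most $2n\cdot w_2$ such
requests with $u\notin S$.

So let $u\in S$, and let $B$ be its block in $Y$. If $z\ne g_B(t)$, the request is
bad. If $z=g_B(t)$, then Rule~1 or~3 matches $z$ with a block $B'$ satisfying
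$g_{B'}(t)=z$. As we pay for the request, $B'\ne B$. Hence $C_{B'}(t)$ contains
$z$ but not $u$, and the request is again bad.

Altogether, $\OPT_Y(\sigma)\le(1+\ell+2n+n(\ell+1))\cdot w_2<n^2w_2$, where we use
$\ell\le n/3$ and $n\ge6$. This is a contradiction.
\qed
\end{proof}

\subsection{Handling Any Number of Costs}

Lemma~\ref{lem:lift} loses a polynomial factor per class, which is too much when
there are $n$ classes. Our last algorithm instead tries all placements of a class,
except that it saves on the nodes that complete a cluster.

Fix an $(i-1)$-placement $X$. Any extension of $X$ to $V_i$ arises by inserting
the nodes of $V_i$ in a fixed order. The \emph{role} of an inserted node is
\emph{first} if its cluster was empty, \emph{last} if its cluster had $k-1$ nodes,
and \emph{middle} otherwise. We consider only extensions in which each first node
takes the empty cluster of least index. Every extension has this form after
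renaming the clusters that are empty in $X$.

Two such extensions are in the same \emph{group} if they agree on all roles and on
the clusters of all middle nodes. They can then differ only on the last nodes. For
an extension $Y$, let $\sigma^Y$ be the input $\sigma$ without the requests that
have a node in a full cluster of $Y$.

\begin{lemma}
\label{lem:swap}
If $Y$ and $Y'$ are in one group, then
$\OPT_Y(\sigma^Y)\le\OPT_{Y'}(\sigma)$ for all $\sigma$.
\end{lemma}

\begin{proof}
Let $L\subseteq V_i$ be the set of last nodes, and let
$W=(V_1\cup\dots\cup V_i)\setminus L$. Both $Y$ and $Y'$ map $L$ injectively to
clusters with exactly $k-1$ nodes of $W$. Choose a permutation $\pi$ of the
clusters that sends $Y'(v)$ to $Y(v)$ for each $v\in L$ and fixes all clusters
outside $Y(L)\cup Y'(L)$.

Take an optimal solution extending $Y'$, and at all times apply $\pi$ to the
positions of the nodes outside $W$. The result extends $Y$ and has the same
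migration cost. A newly separated pair consists of a node of $W$ in some cluster
$C\in Y(L)\cup Y'(L)$ and the only node outside $W$ that was in $C$. If
$C\in Y(L)$, the former node is in a full cluster of $Y$. If $C\in Y'(L)$, the
latter node belongs to $L$, so it is in a full cluster of $Y$. Either way, the
pair does not occur in $\sigma^Y$.
\qed
\end{proof}

\begin{lemma}
\label{lem:ubany}
For arbitrary migration costs, there is a deterministic algorithm with ratio at
most $n^6\cdot12^n\cdot\ell^{(k-2)\ell}$.
\end{lemma}

\begin{proof}
Round each cost up to the nearest of $n^2,n^4,n^6,\dots$, which loses a factor of
at most $n^2$ in the ratio. Form one class for each rounded cost that occurs. Then
all costs are integers, and $w_{i+1}\le w_i/n^2$ for $i\in[c]$.

Number the places of each cluster from $1$ to $k$, in the order in which they are
filled. For a placement $X$, let $f(X)$ be the number of vacant places, and let
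$\mu(X)$ be the number of vacant places numbered $2,\dots,k-1$. We prove by
downward induction on the level that $X$ is $R(X)$-good, where
\[
 R(X)=n^4\cdot12^{f(X)}\cdot\ell^{\mu(X)}.
\]
This holds for $c$-placements, and for the empty placement it gives the lemma.

Let $X$ be an $(i-1)$-placement and $r=|V_i|\ge1$. The value $R(Y)$ is the same
for all $Y$ in a group $\Gamma$; denote it by $R_\Gamma$. There are at most $3^r$
assignments of roles. One with $j$ middle nodes yields at most $\ell^j$ groups,
each with $R_\Gamma=R(X)/(12^r\ell^j)$. Therefore,
\begin{equation}
\label{eq:groups}
 \sum_\Gamma R_\Gamma\ \le\ R(X)/4^r\ \le\ R(X)/4.
\end{equation}

A phase has one \emph{stage} for each group $\Gamma$. The stage ends as soon as
$\OPT_Y\ge w_i$ on its requests for all $Y\in\Gamma$. In a completed phase, a
solution extending $X$ either moves a node of $V_i$ or, up to renaming clusters,
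stays in a member of some group. In both cases, it pays at least $w_i$.

A stage consists of rounds. To start a round, we pick $Y\in\Gamma$ for which
$\OPT_Y$ of the stage so far is below $w_i$, and move to a mapping extending $Y$.
We run the algorithm for $Y$ afresh, hiding from it the requests that have a node
in a full cluster of $Y$. The round ends when the stage does, or when we have paid
for $n^2w_i$ hidden requests in it.

In the second case, some pair was requested at least $w_i$ times in the round and
is separated by all extensions of $Y$. No placement picked later in the stage can
have the latter property for this pair, as its optimal cost would already be at
least $w_i$. Hence a stage has at most $\binom n2+1\le n^2$ rounds. The hidden
requests and the moves that start rounds cost at most
$n^2\cdot(n^2+n)\cdot w_i\le2R_\Gamma\cdot w_i$.

By the stopping rule and integrality, some $Y'\in\Gamma$ has $\OPT_{Y'}\le w_i$ on
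the whole stage. By Lemma~\ref{lem:swap} and~\eqref{eq:super}, the optimal costs
of the inputs passed to the inner algorithms in all rounds sum to at most $w_i$.
These algorithms therefore pay at most
$R_\Gamma\cdot(w_i+n^2w_{i+1})\le2R_\Gamma\cdot w_i$.

Thus a stage costs at most $4R_\Gamma\cdot w_i$, and by~\eqref{eq:groups} a phase
costs at most $R(X)\cdot w_i$, as required.
\qed
\end{proof}


\section{Competitive Ratio}

We can now put the bounds together.

\begin{theorem}
\label{thm:main}
For $\ell\ge k\ge3$, the optimal deterministic ratio $\gamma_c$ for the worst
assignment of at most $c$ distinct migration costs satisfies
\[
 \gamma_2=2^{\Theta(n)},\qquad
 \gamma_3=\ell^{(k-3)\ell}\cdot2^{\pm O(n)},\qquad
 \gamma_c=\ell^{(k-2)\ell}\cdot2^{\pm O(n)}\quad(c\ge4).
\]
The hidden constants do not depend on $\ell$, $k$ or $c$.
\end{theorem}

\begin{proof}
For a single cost, we have shown an upper bound of $7n^4$. The upper bound for two
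costs is Lemma~\ref{lem:ub2}. For three costs, all $1$-placements are
$2^{O(n)}$-good by the same lemma, and we apply Lemma~\ref{lem:lift} to the family
from Lemma~\ref{lem:ub3}. Lemma~\ref{lem:ubany} covers all other $c$.

For the lower bounds, we may assume that $\ell$ exceeds an absolute constant, as
$n\le\ell^2$. The bound on $\gamma_2$ follows from Theorem~\ref{thm:rho} with
$\rho=2^{\ell/4}$ if $k\le4$, and from Lemma~\ref{lem:lb2} if $k\ge5$. In
Lemmas~\ref{lem:lb3} and~\ref{lem:lb4}, we have $m=\ell-O(\log\ell)$, and so
$m!\ge\ell!/\ell^{\ell-m}\ge\ell^\ell\cdot2^{-O(\ell)}$. This gives the bounds on
$\gamma_3$ for $k\ge4$ and on $\gamma_4$. The remaining cases follow because
$\gamma_c$ is nondecreasing in $c$.
\qed
\end{proof}


\end{document}
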